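# The Cost of Precision for the Shapley Value of Tuples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a non-hierarchical Boolean conjunctive query without self-joins, the Shapley value of a database fact is #P-hard to compute, yet sampling finds logarithmically many of its bits in polynomial time. We determine the cost of the bits in between. Suppose that $n$ facts have a nonzero value, and that each belongs to at most $\Delta\ge2$ minimal supports of the query. For every union of conjunctive queries, we compute $b\le n$ bits in randomized time $2^{O(b\log\Delta/\log(\Delta n/b))}$, up to a polynomial factor. Under the randomized Exponential Time Hypothesis, this exponent is optimal up to a constant factor for every non-hierarchical conjunctive query without self-joins, provided that it is superlogarithmic, $\Delta$ exceeds a constant, and $b$ and $\Delta$ grow regularly with $n$. Hence, for $\Delta\le n$, polynomial time yields $\Theta(\log^2 n/\log\Delta)$ bits and no more. Under the same hypothesis, we classify the connected, constant-free conjunctive queries without self-joins over databases of bounded degree. We also exhibit a query and a class of planar databases for which the threshold is $\log^{3\pm o(1)}n$ bits.

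## 1. Introduction

The Shapley value [Sha53] divides the outcome of a cooperative game among its players. The players arrive in a random order, and each is paid the expected change that its arrival causes. Livshits, Bertossi, Kimelfeld and Sebag [LBKS21] used this rule to explain query answers. Their players are the *endogenous* facts of a database, while the *exogenous* facts are always present. For a Boolean query, the value of a fact is the probability that its arrival makes the query true.

Livshits et al. proved two results of opposite nature. For a Conjunctive Query (CQ) without self-joins, exact computation is $\mathrm{FP}^{\#\mathrm P}$-complete unless the query is hierarchical. Yet for every Union of CQs (UCQ), sampling achieves a relative error of $2^{-b}$ in time $4^b$ times a polynomial. Thus, logarithmically many bits of the value are easy, and the whole value is hard. They also asked which properties of the database can lower the cost of the computation.

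In this article, we determine how far their approximation can be improved. The answer depends on two parameters of the database. The first is the number $n$ of facts with a nonzero value. The second is the *overlap*, which is the largest number of minimal supports of the query that share a fact. Our main result (Theorem 4.1) is that, for overlap at most $\Delta$, the cost of $b$ bits is

$$2^{\Theta\left(\frac{b\log\Delta}{\log(\Delta n/b)}\right)}$$

up to a polynomial factor. The upper bound applies to every UCQ. The lower bound applies to every non-hierarchical CQ without self-joins. It assumes the randomized Exponential Time Hypothesis (ETH), that $\Delta$ is at least a constant $\Delta_0$, that $b$ and $\Delta$ are regular functions of $n$, and that the exponent is superlogarithmic.

The following table lists the thresholds that we obtain for randomized polynomial time. All queries are Boolean CQs without self-joins, and all lower bounds assume the randomized ETH.

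| Query | Databases | Computable bits |
|---|---|---|
| Non-hierarchical | Unrestricted | $\Theta(\log n)$ |
| Non-hierarchical | Overlap at most $\Delta$, where $\Delta_0\le\Delta\le n$ | $\Theta(\log^2n/\log\Delta)$ |
| Connected, constant-free, no variable in all atoms | Degree at most a large enough constant | $\Theta(\log^2 n)$ |
| $R(x),S(x,y),T(y)$ | Planar, $S$ exogenous, overlap at most $n^{1/7}$ | $\log^{3\pm o(1)}n$ |

So sampling gives the right number of bits in general, but not when the overlap is bounded. In that case, a deterministic algorithm reaches the relative error $n^{-\log n}$ in polynomial time, and the error $n^{-\omega(\log n)}$ is out of reach. We also show that, under the randomized Strong ETH, the dependence $\epsilon^{-2}$ of sampling on the error cannot be lowered to $\epsilon^{-(1-\delta)}$ for all CQs, for any $\delta>0$.

The thresholds have a common explanation: the first $b$ bits of a Shapley value correspond to counting the sets of up to about $b/\log(2n/b)$ facts that falsify the query. In one direction, we apply the Taylor-series method of Barvinok [Bar16] to Owen's integral formula [Owe72]. In the other, we give a numerically stable version of the interpolation in the hardness proof of [LBKS21]. Connections between Shapley values and counting are known for exact computation [DFKM22, KOS24, BFL24], but to our knowledge they have not been quantified in terms of precision.

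Section 2 fixes the notation, and Section 3 defines and illustrates overlap and precision. The results are stated and proved in Section 4. We compare them with earlier work in Section 5 and list open problems in Section 6.

## 2. Preliminaries

**Databases and queries.** A database $D$ is a finite set of facts, partitioned into the exogenous facts $D_{\mathsf x}$ and the endogenous facts $D_{\mathsf n}$. All queries are Boolean. A *match* of a CQ $q$ is a mapping of its variables to constants that sends every atom to a fact of $D$. A CQ has *no self-joins* if its atoms use distinct relation symbols. It is *non-hierarchical* if it has variables $x,y$ and atoms $\alpha_x,\alpha_y,\alpha_{xy}$ that contain, out of these two variables, only $x$, only $y$, and both, respectively. The standard example is

$$q_{\mathsf{RST}}()\ \text{:-}\ R(x),S(x,y),T(y).$$

The query is always fixed, and hidden constants may depend on it. We write $\log$ for the binary logarithm.

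**Shapley value.** Let $q$ be a UCQ and $f\in D_{\mathsf n}$. Start from $D_{\mathsf x}$, and add the endogenous facts in a uniformly random order. Then $\mathrm{Shapley}(D,q,f)$ is the probability that $q$ is false just before $f$ is added and true just after. We assume that $D_{\mathsf x}\not\models q$, since otherwise all values are zero.

**Hypergraphs.** The *degree* of a hypergraph $H$ is the largest number of edges that contain one vertex. A set of vertices is *independent* if it contains no edge, and $\mathrm{is}(H,i)$ is the number of independent sets of size $i$. If $H$ has $v$ vertices, we let

$$I_H(\lambda)=\sum_i \mathrm{is}(H,i)\lambda^i,\qquad Z_H(p)=\sum_i\mathrm{is}(H,i)\,p^i(1-p)^{v-i}.$$

Thus $Z_H(p)$ is the probability of getting an independent set when each vertex is chosen independently with probability $p$. It is nonincreasing on $[0,1]$. We use the following theorem of Galvin, McKinley, Perkins, Sarantis and Tetali.

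**Theorem 2.1** ([GMP+24, Theorem 1]). *If $H$ has degree at most $\Delta$ and all its edges have size at least two, then $I_H(\lambda)\neq0$ for all complex $\lambda$ with $|\lambda|\le\Delta^\Delta/(\Delta+1)^{\Delta+1}$.*

Edges of size one can be allowed as well, since deleting the vertex of such an edge, along with the edges that contain it, does not change $I_H$.

**Hypotheses.** We use the ETH and the Strong ETH [IP01] in their versions for bounded-error randomized algorithms. A CNF formula is *sparse* if every clause has at most three literals and every variable occurs in at most three clauses. Its *size* is the total number of variables and clauses. By the sparsification lemma [IPZ01] and standard reductions (see [JS99] and [CFK+15, Chapter 14]), the randomized ETH gives a constant $\gamma>0$ such that no randomized algorithm

- **(H1)** decides the satisfiability of sparse formulas of size $s$ in time $O(2^{\gamma s})$;
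- **(H2)** finds the independence number of $s$-vertex graphs of degree at most three in time $O(2^{\gamma s})$;
- **(H3)** finds the size of a minimum vertex cover of $s$-vertex planar graphs in time $2^{o(\sqrt s)}$.

The randomized Strong ETH states that for every $\delta>0$ there is a $w$ such that $w$-SAT on $N$ variables has no randomized algorithm with running time $O(2^{(1-\delta)N})$.

## 3. Precision of the Shapley Value

We first define the parameters of the database.

**Definition 3.1** (Supports and overlap). A *support* of $q$ in $D$ is an inclusion-minimal set $W\subseteq D_{\mathsf n}$ such that $D_{\mathsf x}\cup W\models q$. A fact is *relevant* if it belongs to a support, and $n$ denotes the number of relevant facts. The *overlap* of $D$ is the degree of the hypergraph of supports.

We denote by $k$ a constant bound on the size of a support, such as the number of atoms of $q$. The supports can be listed in polynomial time. An irrelevant fact has value zero, and removing it changes no other value. If $f$ belongs to a support $W$, then it makes $q$ true in every order of the relevant facts that begins with $W\setminus\{f\}$ and continues with $f$. Hence, as observed in [LBKS21], every relevant $f$ satisfies

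$$\mathrm{Shapley}(D,q,f)\ge n^{-k}.\tag{1}$$

**Definition 3.2** (Precision). An algorithm computes the Shapley value *with precision $b$* if, with probability at least $2/3$, its output has relative error at most $2^{-b}$.

Our lower bounds use only the weaker guarantee that the *additive* error is at most $2^{-b}$.

The following databases serve both as examples and as hard instances. Let $g$ be a graph with $v$ vertices, and let $t\ge1$. A database *realizes* $g+t$ if, up to renaming, its supports are the edges of $g$ together with $t$ singletons on new vertices. Let $\{f\}$ be one of these singletons, and let $M=v+t-1$. The fact $f$ makes the query true exactly when its predecessors form an independent set of $g$. (Isolated vertices of $g$ can be counted as players, since they affect no value.) Therefore

$$\mathrm{Shapley}(D,q,f)=\frac1{M+1}\sum_{i=0}^{v}\frac{\mathrm{is}(g,i)}{\binom Mi}.\tag{2}$$

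**Example 3.3.** Read $R$, $T$ and $S$ in $q_{\mathsf{RST}}$ as authors, papers and authorship, with $S$ exogenous. Four endogenous authors and four endogenous papers form a bipartite graph $g$. Each of $t$ further endogenous authors has written one exogenous paper, and $f$ is one of these authors. This database realizes $g+t$.

If $g$ is a cycle of length eight, then the numbers $\mathrm{is}(g,i)$ are $1,8,20,16,2$. If $g$ consists of two cycles of length four, they are $1,8,20,16,4$. In both cases $n=t+8$ and the overlap is two. By (2), the two values of $f$ have a relative difference of at most $2/\binom{n-1}4$. For $n=1000$, this is less than $2^{-34}$. In general, the sets of size four become visible only after about $4\log n$ bits. ∎

## 4. Complexity Results

We begin with the trade-off between time and precision (Section 4.1). We then study databases of bounded degree (Section 4.2) and planar databases (Section 4.3), and finish with the exponent of sampling (Section 4.4).

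### 4.1. Boolean Conjunctive Queries

For $\Delta\ge2$ and $1\le b\le n$, let

$$\mathcal E(n,\Delta,b)=\frac{b\log\Delta}{\log(\Delta n/b)}.$$

This quantity is nondecreasing in $\Delta$ and is at most $b$. At $b=n$ it equals $n$, the exponent of exact computation by exhaustive search. A function $a$ on the positive integers, with positive integer values, is *regular* if it is nondecreasing, is computable in time polynomial in $n$, and satisfies $a(2n)=O(a(n))$.

**Theorem 4.1.**

1. *Let $q$ be a UCQ. Given $D$, $f$ and $b\le n$, the Shapley value can be computed with precision $b$ in time $2^{O(\mathcal E(n,\Delta,b))}|D|^{O(1)}$, where $\Delta\ge2$ bounds the overlap. For every constant $\Delta$, this can be done deterministically.*
2. *Assume the randomized ETH. There is a constant $\Delta_0$ with the following property. Let $q$ be a non-hierarchical CQ without self-joins, and let $\Delta(n)\ge\Delta_0$ and $b(n)\le n$ be regular functions such that $\mathcal E(n):=\mathcal E(n,\Delta(n),b(n))$ is $\omega(\log n)$. Then, for some $c>0$, no algorithm achieves precision $b(n)$ in time $2^{c\,\mathcal E(n)}|D|^{O(1)}$ on the databases of overlap at most $\Delta(n)$.*

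If $\Delta\le n$, then $\mathcal E\ge b\log\Delta/(2\log n)$. If $b\le\sqrt n$, then $\mathcal E\le 2b\log\Delta/\log n$. This gives the threshold for polynomial time.

**Corollary 4.2.** *Let $q$ be a non-hierarchical CQ without self-joins, and let $\Delta(n)\ge\Delta_0$ be regular, with $\Delta(n)\le n$ for large $n$. On the databases of overlap at most $\Delta(n)$, every precision in $O(\log^2n/\log\Delta(n))$ is achievable in polynomial time. Under the randomized ETH, no regular precision in $\omega(\log^2n/\log\Delta(n))$ is.*

In the rest of this subsection, we prove Theorem 4.1.

#### 4.1.1. Tractability side

We may assume that $f$ is relevant. Let $H$ be the hypergraph of supports. On the $n-1$ relevant facts other than $f$, define

$$H_0=\{W\in H: f\notin W\},\qquad H_1=\{W\setminus\{f\}:W\in H\}.$$

Adding $f$ to a set makes $q$ true exactly when the set is independent in $H_0$ but not in $H_1$. Since $H_0\subseteq H_1$ and $\int_0^1p^i(1-p)^{n-1-i}dp=i!(n-1-i)!/n!$, we get Owen's formula [Owe72]:

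$$\mathrm{Shapley}(D,q,f)=\int_0^1 Z_{H_0}(p)\,dp-\int_0^1Z_{H_1}(p)\,dp.\tag{3}$$

If $\{f\}$ is a support, then $Z_{H_1}=0$ and we ignore $H_1$ from now on. All remaining edges are nonempty.

The idea is that, when the overlap is small, both integrals are concentrated very close to $p=0$. There, every further Taylor coefficient of $\ln Z$ supplies many bits at once. Let

$$B=b+\lceil(k+1)\log n\rceil+3,\qquad J=\left\lceil\frac{2kB}{\log(n/B)}\right\rceil.$$

**Lemma 4.3.** *Suppose that $n/B\ge(16k\Delta)^{2k+2}$. Given the Taylor polynomials of degree $J$ of $\ln Z_{H_0}$ and $\ln Z_{H_1}$ at zero, we can compute $\mathrm{Shapley}(D,q,f)$ with precision $b$, deterministically, in time polynomial in $B$.*

*Proof.* Let $H'$ be $H_0$ or $H_1$, let $Z=Z_{H'}$, and let $P$ be the given polynomial. Put $u=(n/B)^{1/(2k)}\ge2$ and $\delta=n2^{-B}\le1$. Let $\tau$ be the power of $1/2$ with $1/(16\Delta u)<\tau\le1/(8\Delta u)$.

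We first bound $Z(\tau)$. The hypergraph $H$ has at least $n/k$ edges, and each meets at most $k\Delta$ edges, itself included. So $H$ has at least $n/(k^2\Delta)$ pairwise disjoint edges. At most one of them contains $f$, and hence $H'$ has $\nu\ge n/(2k^2\Delta)$ pairwise disjoint edges. Since $n=Bu^{2k}$ and $u^k\ge(16k\Delta)^{k+1}$, we have

$$\nu\tau^k\ge \frac{Bu^k}{2k^2\Delta(16\Delta)^k}\ge B.$$

Therefore $Z(\tau)\le(1-\tau^k)^\nu\le e^{-B}$.

Next, we compare $P$ with $\ln Z$. We have $Z(z)=(1-z)^{n-1}I_{H'}(z/(1-z))$, and the radius in Theorem 2.1 is at least $1/(5\Delta)$. So $Z$ has no zero with $|z|\le1/(8\Delta)$. As $Z(0)=1$, we can write $Z(z)=\prod_i(1-w_iz)$ with at most $n$ factors and $|w_i|\le8\Delta$. The $m$th Taylor coefficient of $\ln Z$ is $-\sum_iw_i^m/m$, and its absolute value is at most $n(8\Delta)^m/m$. Thus, for $0\le p\le\tau$,

$$|\ln Z(p)-P(p)|\le n\sum_{m>J}u^{-m}\le nu^{-J}\le\delta,\qquad |P'(p)|\le16\Delta n.$$

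It remains to integrate. We have $P(0)=0$ and $P(\tau)\le1-B$. By the bound on $P'$, bisection finds in $O(\log n)$ steps a point $\tau'\le\tau$ with $-B\le P(\tau')\le1-B$. Since $Z$ is nonincreasing, we get $Z\le e^{2-B}\le\delta$ on $[\tau',1]$. On $[0,\tau']$ we get $-B-2\le P\le1$ and $|e^P-Z|\le2\delta$.

Let $X$ be a Taylor polynomial of the exponential function, of degree $O(B)$, with error at most $2^{-B}$ on $[-B-2,1]$. We compute $\int_0^{\tau'}X(P(p))\,dp$ exactly. This takes time polynomial in $B$, because $J=O(B)$ and the sums $\sum_iw_i^m$ are integers. The result is within $4\delta$ of $\int_0^1Z$. The total error in (3) is therefore at most $8\delta\le2^{-b}n^{-k}$, which suffices by (1). ∎

The coefficients can be computed locally. This is the method of Patel and Regts [PR17], extended to hypergraphs in [LSS19]. We include a proof to make the dependence on $\Delta$ explicit.

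**Lemma 4.4.** *The polynomials required in Lemma 4.3 can be computed in time $(2k\Delta)^{O(J)}n^{O(1)}$.*

*Proof.* Give every vertex of $H'$ its own probability, so that $Z$ becomes a multilinear polynomial with constant term one. For a set $U$ of vertices, let $H'[U]$ consist of the edges contained in $U$, and let $L_U$ be the formal power series $\ln Z_{H'[U]}$. It is obtained from $\ln Z$ by setting the variables outside $U$ to zero. By inclusion–exclusion,

$$K_U=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}L_{U'}$$

is the sum of the terms of $\ln Z$ whose set of variables is exactly $U$. In particular, $K_U$ has no term of degree below $|U|$. If $H'[U]$ is disconnected, then $L_U=L_{U_1}+L_{U_2}$ for a partition of $U$ into two nonempty sets, and so $K_U=0$.

It thus suffices to add up the series $K_U$ over the connected sets $U$ of size at most $J$, with all variables set to $p$ and truncated at degree $J$. Each such $U$ is the vertex set of a walk of at most $2J$ steps, where a step moves between vertices of a common edge. So there are at most $n(k\Delta+1)^{2J}$ such sets, and we can list them. Each truncated $K_U$ is found by exhaustive search in time $2^{O(J)}n^{O(1)}$. ∎

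*Proof of Theorem 4.1(1).* Suppose first that the condition of Lemma 4.3 holds, so that $\log\Delta\le\log(n/B)$. The two lemmas give the running time $2^{O(J\log\Delta)}|D|^{O(1)}$, where

$$J\log\Delta\le\log n+\frac{2kB\log\Delta}{\log(n/B)}.$$

If $b\le\log n$, this is $O(\log n)$. Otherwise $B=O(b)$, so $\log(\Delta n/b)=O(\log(n/B))$ and the bound is $O(\log n+\mathcal E)$.

If the condition fails, we sample $O(4^bn^{2k})$ permutations as in [LBKS21]. This gives precision $b$ by (1) and Hoeffding's inequality. If $b\le\log n$, the time is polynomial. Otherwise $n/b=O(n/B)\le\Delta^{O(1)}$, and hence $b=O(\mathcal E)$.

Finally, for constant $\Delta$, the condition fails only if $n=O(B)$. Exhaustive search then takes time $2^{O(b)}|D|^{O(1)}$ and can replace the sampling. ∎

#### 4.1.2. Hardness side

The proof has three ingredients. We read one count $\mathrm{is}(g,j)$ off approximate Shapley values, reduce satisfiability to such counts in bipartite graphs, and encode these graphs as databases. The first step has to tolerate errors while leaving the overlap unchanged. Let

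$$j^*(n,b)=\frac{2^{-27}\,b}{\log(2n/b)}.$$

**Lemma 4.5.** *Let $2\log(5n)\le b\le n$ and $1\le j\le j^*(n,b)$. Let $g$ be a graph with $v\le\sqrt{jn}$ vertices. Then $\mathrm{is}(g,j)$ can be computed in polynomial time from $4j+1$ Shapley values, each given with additive error at most $2^{-b}$. Each is the value of a singleton in any database that realizes $g+t$, for a specified $t$, and each such database has between $n$ and $5n$ relevant facts.*

*Proof.* Put $N=2n$, $\theta=j/N\le2^{-28}$, $K=4j$ and $a_i=\mathrm{is}(g,i)$.

The function $x\log(N/x)$ increases for $x\le N/e$, and $N/j^*\le2^{27}(2n/b)^2$. Hence $2j\log(1/\theta)\le58\cdot2^{-27}b\le b/2$. Together with $\log(5n)\le b/2$, this gives

$$5n\cdot2^{-b}\le\theta^{2j}.\tag{4}$$

Let $h=\lfloor N/K\rfloor\ge N/(2K)$, and let $M_r=N+rh$ for $r=0,\dots,K$. We use $t=M_r+1-v$. The number of relevant facts is then at least $t\ge n$ and at most $M_r+1\le5n$.

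By (2) and (4), we know each sum $\sum_ia_i/\binom{M_r}i$ up to an error of $\theta^{2j}$. Its $i$th term is at most $\binom vi/\binom{M_r}i\le(v/N)^i\le\theta^{i/2}$. So the terms with $i>K$ add up to at most $\theta^{2j}$. Now consider the polynomial

$$Q(x)=\sum_{i=0}^Ka_i\,i!\prod_{m=i}^{K-1}(x-m).$$

It has degree $K$ and satisfies

$$Q(M_r)=M_r(M_r-1)\cdots(M_r-K+1)\sum_{i\le K}\frac{a_i}{\binom{M_r}i}.$$

Hence we know each $Q(M_r)$ up to an error of $\eta=2\theta^{2j}(2N)^K$. Let $\widetilde Q$ be the polynomial of degree at most $K$ that interpolates our estimates.

Let $\partial$ denote the divided difference of order $K-j$ at the points $j-1,j,\dots,K-1$. The summands of $Q$ with $i<j$ vanish at all these points, and those with $i>j$ have degree below $K-j$. Therefore $\partial Q=a_j\,j!$. We show that rounding $\partial\widetilde Q/j!$ gives $a_j$.

By Lagrange's formula,

$$\widetilde Q(x)-Q(x)=\sum_{r=0}^K\frac{\eta_r}{h^K\,r!\,(K-r)!}\prod_{r'\ne r}(x-M_{r'}),\qquad|\eta_r|\le\eta.$$

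By the mean value theorem for divided differences, applying $\partial$ to one of these products gives its derivative of order $K-j$ at some $\xi\in[0,K]$, divided by $(K-j)!$. This is the $j$th elementary symmetric polynomial in the $K$ numbers $\xi-M_{r'}$, so its absolute value is at most $2^K(2N)^j$.

We also have $\sum_r1/(r!(K-r)!)=2^K/K!$, as well as $h^KK!\ge(N/(2e))^K$ and $j!\ge(j/e)^j$. Consequently,

$$\left|\frac{\partial\widetilde Q}{j!}-a_j\right|\le\frac{\eta\,4^K(2N)^j}{h^K\,K!\,j!}\le2\theta^{2j}(16e)^{4j}\left(\frac{2e}\theta\right)^j\le2\,(2^{25}\theta)^j\le\frac14.\qquad∎$$

The next reduction packs $\ell$ variables or clauses into one vertex. Grouping variables is a standard device [Tra08], and inclusion–exclusion over vertex classes was applied to bipartite independent sets in [CDF+19]. We add a signed sum over sets of clauses, which keeps the graph bipartite and its degree small.

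**Lemma 4.6.** *Let $\varphi$ be a sparse formula of size $s$, and let $\ell\ge1$. For some $j\le s/\ell+2$, there are bipartite graphs $g_\sigma$, for $\sigma\in\{0,1\}^j$, such that the number of satisfying assignments of $\varphi$ is*

$$\sum_\sigma(-1)^{\sigma_1+\dots+\sigma_j}\,\mathrm{is}(g_\sigma,j).$$

*Each $g_\sigma$ has at most $j2^\ell$ vertices and degree at most $8^\ell$, and can be built in time polynomial in $s2^\ell$.*

*Proof.* Partition the variables, and separately the clauses, into as few blocks of size at most $\ell$ as possible. Let $j$ be the total number of blocks.

We define a graph $g$ with one class of vertices for each block. The class of a variable block consists of the assignments to the block, and lies on the left. The class of a clause block consists of the subsets of the block, and lies on the right. An assignment is adjacent to a set of clauses if it satisfies one of them. A vertex has neighbors in at most $3\ell$ classes, so its degree is at most $3\ell2^\ell\le8^\ell$.

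An independent set with one vertex in each class amounts to a total assignment, together with a set $T$ of clauses that it falsifies. Give this independent set the sign $(-1)^{|T|}$. For a fixed assignment, the signs add up to one if the assignment satisfies $\varphi$, and to zero otherwise.

The graph $g_\sigma$ is the following induced subgraph of $g$. If class $i$ is on the left, we keep it when $\sigma_i=0$ and delete it when $\sigma_i=1$. If it is on the right, we keep the subsets whose size has parity $\sigma_i$.

Consider an independent set of $g$ of size $j$. If it misses class $i$, then its contributions to the sum cancel when we flip $\sigma_i$. Otherwise, it has one vertex in each class and occurs in exactly one $g_\sigma$, with the sign $(-1)^{|T|}$. ∎

The encoding is the usual one for non-hierarchical queries, as in [LBKS21].

**Lemma 4.7.** *Let $q$ be a non-hierarchical CQ without self-joins. For every bipartite graph $g$ and $t\ge1$, a database that realizes $g+t$ can be built in time polynomial in $t$ and the size of $g$.*

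*Proof.* Add $t$ isolated edges to $g$. For an edge $e=(u,w)$, let $h_e$ map $x$ to $u$, $y$ to $w$, and all other variables to one fresh constant. The database consists of the images of all atoms under all $h_e$. The fact $f_u=h_e(\alpha_x)$ depends only on $u$, and $f_w=h_e(\alpha_y)$ depends only on $w$. These facts are endogenous, except for the facts $f_w$ of the $t$ added edges. All other facts are exogenous.

Since $q$ has no self-joins, every match agrees with some $h_e$ on $\alpha_{xy}$. It then maps $x$ and $y$ to the endpoints $u$ and $w$ of $e$, and so it uses $f_u$ and $f_w$. Conversely, $h_e$ is a match that uses no other endogenous fact. ∎

*Proof of Theorem 4.1(2).* Let $\ell_0=\lceil4/\gamma\rceil$ and $\Delta_0=8^{\ell_0}$. Writing $b=b(n)$, $\Delta=\Delta(n)$ and $\rho=\Delta_0n/b$, define

$$\ell(n)=\left\lfloor\tfrac13\log\min(\Delta,\rho)\right\rfloor\ge\ell_0,\qquad j(n)=\left\lfloor \frac{j^*(n,b)}{\Delta_0}\right\rfloor,\qquad s(n)=\ell(n)\,(j(n)-2).$$

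Since $b\ge\mathcal E(n)=\omega(\log n)$, the function $j(n)$ tends to infinity and is $\Theta(b/\log\rho)$. Moreover, $\log(\Delta n/b)$ lies between $\max(\log\Delta,\log\rho)$ and twice this maximum. Hence

$$s(n)=\Theta\!\left(\frac{b\min(\log\Delta,\log\rho)}{\log\rho}\right)=\Theta\!\left(\frac{b\log\Delta}{\max(\log\Delta,\log\rho)}\right)=\Theta(\mathcal E(n)).$$

Suppose that an algorithm as in the theorem exists. Given a sparse formula of large size $s$, find the least $n$ with $s(n)\ge s$. As $s(n-1)<s$, we have $n=2^{o(s)}$. By regularity, multiplying $n$ by at most a constant changes $\mathcal E(n)$ by at most a constant factor. So $\mathcal E(n')=O(s)$ whenever $n\le n'\le5n$.

Apply Lemma 4.6 with $\ell=\ell(n)$. Then $j\le s/\ell+2\le j(n)$. Also $4^\ell\le\rho\le n/j$, and so each $g_\sigma$ has at most $j2^\ell\le\sqrt{jn}$ vertices. We can therefore compute each $\mathrm{is}(g_\sigma,j)$ by Lemmas 4.5 and 4.7.

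The databases involved have size polynomial in $n$, and they have $n'\in[n,5n]$ relevant facts. Their overlap is at most $8^\ell\le\Delta(n')$, so the algorithm applies and gives precision $b(n')\ge b(n)$. We repeat each call $O(s)$ times and take the median, so that all estimates are correct with high probability.

There are $2^j\le4\cdot2^{\gamma s/4}$ graphs. We thus count the satisfying assignments in time $2^{\gamma s/4+O(cs)+o(s)}$. For small enough $c$, this contradicts (H1). ∎

### 4.2. Databases of Bounded Degree

The overlap depends on the query. We now consider a restriction on the data alone. The *degree* of a database is the largest number of facts that contain one constant.

A CQ is *connected* if every atom has a variable and the graph that joins atoms with a common variable is connected. A *root variable* is a variable that occurs in all atoms. Over databases of bounded degree, root variables take the place of the hierarchy condition.

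**Theorem 4.8.** *Let $q$ be a connected CQ without constants and without self-joins.*

1. *If $q$ has a root variable, then for every $d$, the exact Shapley value is computable in polynomial time on the databases of degree at most $d$.*
2. *Otherwise, for every $d$, precision $b\le n$ is achievable deterministically on these databases in time $2^{O(b/\log(2n/b))}|D|^{O(1)}$. Under the randomized ETH, for all large enough $d$, this exponent is optimal up to a constant factor for every regular $b(n)\le n$ that makes it $\omega(\log n)$. In particular, the threshold for polynomial time is $\Theta(\log^2n)$ bits.*

**Example 4.9.** The query $R(z,x),S(z,x,y),T(z,y)$ is non-hierarchical, but it has a root variable, and so it is tractable at bounded degree. The query $q_{\mathsf{RST}}$ and the triangle $R(x,y),S(y,z),T(z,x)$ fall under the second case. ∎

For the lower bound, Lemma 4.7 does not suffice, since it may place one constant in very many facts. We need a different encoding.

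Assume that $q$ has no root variable, and fix a minimal set of atoms $\alpha_1,\dots,\alpha_r$ with no variable common to all of them. Then $r\ge2$. Let $g$ be a graph with a proper coloring $\chi$ by $\{1,\dots,r\}$. Two edges are *$x$-linked at $w$* if they share the endpoint $w$ and the variable $x$ occurs in $\alpha_{\chi(w)}$. The *$x$-classes* are the classes of the equivalence relation that these links generate.

**Lemma 4.10.** *Suppose that every class has at most $L$ edges. If $r\ge3$, suppose also that $g$ has no cycle of length at most $rL$. Then $g+t$ is realized by a database of degree $O(L)$, which can be built in time polynomial in $t$ and the size of $g$.*

*Proof.* For an edge $e$, let $h_e$ map each variable $x$ to the pair that consists of $x$ and the $x$-class of $e$. Take the images of all atoms under all $h_e$. For a non-isolated vertex $w$, the fact $f_w=h_e(\alpha_{\chi(w)})$ is the same for all edges $e$ at $w$. The facts $f_w$ are endogenous, and the others are exogenous.

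For the singletons, add $t$ copies of the body of $q$ on fresh constants, each with one endogenous fact. As $q$ is connected, a match that meets one of these copies stays inside it. The degree of the database is at most $L$ times the number of atoms.

It remains to prove two claims about the rest of the database.

- **(a)** If $h_e(\alpha_{\chi(w)})=f_w$, then $w$ is an endpoint of $e$.
- **(b)** Every match $h$ uses $f_w$ and $f_{w'}$ for some edge $ww'$.

By (a), the facts $f_w$ are distinct, and the endogenous facts used by $h_e$ are exactly those of the endpoints of $e$. By (b), these pairs are then exactly the supports.

*Case $r=2$.* For a variable of $\alpha_i$, each class consists of the edges at one vertex of color $i$. For a variable in neither $\alpha_1$ nor $\alpha_2$, the classes are singletons. This gives (a).

For (b), we have $h(\alpha_1)=f_w$ and $h(\alpha_2)=f_{w'}$ for some $w$ and $w'$. Take a shortest sequence of variables $y_0,\dots,y_m$ such that $y_0$ is in $\alpha_1$, $y_m$ is in $\alpha_2$, and consecutive variables share an atom. Since there are no self-joins, $h$ agrees on $y_{i-1}$ and $y_i$ with $h_{e_i}$ for some edge $e_i$. The inner variables have singleton classes, so $e_1=\dots=e_m$. The values of $y_0$ and $y_m$ show that this edge contains $w$ and $w'$.

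*Case $r\ge3$.* By minimality, for every $i$ there is a variable $x_i$ that occurs in all of $\alpha_1,\dots,\alpha_r$ except $\alpha_i$.

The union $F$ of at most $r$ classes has at most $rL$ edges, so it is a forest. Let $e\ne e'$ belong to one of these classes, say an $x$-class, and consider the path in $F$ that starts with $e$ and ends with $e'$. Each inner vertex $w$ of this path separates $e$ from $e'$ in $F$. So a chain of links from $e$ to $e'$ must use a link at $w$. It follows that $x$ occurs in $\alpha_{\chi(w)}$ for every inner vertex $w$, and that the whole path lies in the class. This yields the following property.

> $(*)$ Let $w$ be an endpoint of $e$ with $\chi(w)=i$. If $e'$ lies in the $x_{i'}$-class of $e$ for every $i'\ne i$, then $w$ is an endpoint of $e'$.

Indeed, let $F$ be the union of these $r-1$ classes, and suppose that $e'\ne e$. No inner vertex of the path from $e$ to $e'$ has a color $i'\ne i$. As $\chi$ is proper, there is exactly one inner vertex, and it is $w$. Claim (a) follows from $(*)$.

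For (b), let $C_i$ be the class named by $h(x_i)$, and choose $e_i$ with $h(\alpha_i)=h_{e_i}(\alpha_i)$. Then $e_i\in C_{i'}$ whenever $i\ne i'$. In the forest $C_1\cup\dots\cup C_r$, every $C_i$ contains two of $e_1,e_2,e_3$ and the path between them.

Suppose that none of these three edges lies on the path between the other two. Then some vertex $w$ is inner to all three paths. So every $x_i$ occurs in $\alpha_{\chi(w)}$, which is false for $i=\chi(w)$.

Hence one of the three edges, say $e=ww'$, lies on the path between the other two, and it belongs to all the classes $C_i$. For $i=\chi(w)$, property $(*)$ shows that $w$ is an endpoint of $e_i$, and so $h(\alpha_i)=f_w$. The same holds for $w'$. ∎

*Proof of Theorem 4.8.* Suppose that $x$ is a root variable. Every relevant fact determines the value of $x$ in the matches that use it, and at most $d$ facts give the same value. So $H_0$ and $H_1$ split into parts of at most $d$ vertices. The polynomials in (3) are the products of the polynomials of these parts, and we integrate them exactly.

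Suppose now that there is no root variable. Since $q$ is connected, a fact is used by at most $d^{O(1)}$ matches. The overlap is thus bounded, and Theorem 4.1(1) gives the upper bound.

If $r=2$, we repeat the proof of Theorem 4.1(2) with $\Delta(n)=\Delta_0$, using Lemma 4.10 instead of Lemma 4.7. We color each $g_\sigma$ by its bipartition and take $L=\Delta_0$.

If $r\ge3$, we use (H2). Consider the word $1,2,\dots,r$ when $r$ is odd, and $1,2,\dots,r,2$ when $r$ is even. Its length $\pi$ is odd. Given a graph $g_0$ with $s$ vertices and degree at most three, replace every edge by a path of odd length $\lambda=(6r+1)\pi$. Color each path by repeating the word, so that both of its ends get color $1$. Call the result $g$.

The coloring is proper, and each color occurs among any $\pi$ consecutive vertices of a path. Every variable is missing from some $\alpha_i$, and so it has no links at vertices of color $i$. Hence every class has at most $L=3\pi$ edges. Since $\lambda>rL$, Lemma 4.10 applies.

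Subdividing an edge twice raises the independence number by exactly one [Pol74]. So it suffices to find the independence number of $g$. This graph has $v=O(s)$ vertices and degree at most three, so the number lies between $v/4$ and $v$.

Take the least $n$ with $j^*(n,b(n))\ge v$. As before, $n=2^{o(s)}$, and $b(n')/\log(2n'/b(n'))=O(s)$ for $n\le n'\le5n$. For every $j$ between $v/4$ and $v$ we have $v\le\sqrt{jn}$, so Lemma 4.5 gives $\mathrm{is}(g,j)$. An algorithm with the exponent $c\,b/\log(2n/b)$ would thus find the independence number of $g_0$ in time $2^{O(cs)+o(s)}$. For small $c$, this contradicts (H2). ∎

### 4.3. Planar Databases

Lemmas 4.3 and 4.5 are not tied to a particular counting algorithm. When small independent sets are easier to count, the threshold moves. We illustrate this with $q_{\mathsf{RST}}$. Call a database *planar* if its $S$-facts are exogenous and the bipartite graph that joins $R(u)$ to $T(w)$ for each fact $S(u,w)$ is planar.

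**Theorem 4.11.** *Consider $q_{\mathsf{RST}}$ over the planar databases of overlap at most $n^{1/7}$. For every $0<\eta<1$, precision $\log^{3-\eta}n$ is achievable in polynomial time. Under the randomized ETH, precision $\log^{3+\eta}n$ is not.*

Without planarity, the threshold for the same overlap is only $\Theta(\log n)$, by Corollary 4.2.

*Proof.* Nederlof [Ned20] showed that the independent sets of size $J$ in an $n$-vertex planar graph can be counted in time $2^{\sqrt J(\log J)^{O(1)}}n^{O(1)}$.

Here the supports have size at most two. For large $n$, Lemma 4.3 therefore applies with $k=2$, $\Delta=\lceil n^{1/7}\rceil$ and $J=O(\log^{2-\eta}n)$. After we delete the vertices of singleton edges, $H_0$ and $H_1$ are planar graphs. So we can count their independent sets of each size up to $J$ in polynomial time. These counts determine $Z$ modulo $p^{J+1}$, and hence the required Taylor polynomials.

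For the lower bound, let $g_0$ be a planar graph with $s$ vertices and $m\le3s$ edges. For $a=0,\dots,m$, let $g^{(a)}$ be obtained by replacing every edge with $a$ parallel paths of length two. This graph is planar and bipartite. For a set $X$ of vertices of $g_0$, let $u(X)$ be the number of edges with no endpoint in $X$. Then

$$I_{g^{(a)}}(\lambda)=\sum_X\lambda^{|X|}(1+\lambda)^{a\,u(X)}.$$

Write $\prod_{i=1}^m\big(y-(1+\lambda)^i\big)=\sum_ac_a(\lambda)y^a$. This product vanishes at $y=(1+\lambda)^{u(X)}$ unless $u(X)=0$. Therefore

$$\sum_{a=0}^mc_a(\lambda)\,I_{g^{(a)}}(\lambda)=\prod_{i=1}^m\big(1-(1+\lambda)^i\big)\sum_{X\text{ a vertex cover}}\lambda^{|X|}.$$

The lowest nonzero term on the right has degree $m$ plus the size of a minimum vertex cover. So this size is determined by the numbers $\mathrm{is}(g^{(a)},j)$ with $j\le4s$.

Let $\log n=\lceil s^{1/(2+\eta/2)}\rceil$ and $b=\lfloor\log^{3+\eta}n\rfloor$. For large $s$ we have $j^*(n,b)\ge4s$, and each $g^{(a)}$ has $O(s^2)\le n^{1/7}$ vertices. Lemma 4.5 thus applies, and the databases of Lemma 4.7 are planar and have the permitted overlap. A polynomial-time algorithm would find the size of a minimum vertex cover in time $n^{O(1)}=2^{o(\sqrt s)}$, contrary to (H3). ∎

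### 4.4. The Exponent of Sampling

Theorem 4.1 leaves the constant in the exponent unspecified. On unrestricted databases, sampling achieves the error $\epsilon$ in time $\epsilon^{-2}|D|^{O(1)}$. We show that no method that covers all CQs can do better than halving this exponent. The proof uses the block-splitting technique of Pătraşcu and Williams [PW10].

**Proposition 4.12.** *Assume the randomized Strong ETH. For every $0<\delta<1$, there is a CQ, with self-joins, whose Shapley value cannot be computed with additive error $\epsilon$ in randomized time $\epsilon^{-(1-\delta)}|D|^{O(1)}$.*

*Proof.* Choose $w$ such that $w$-SAT has no randomized algorithm with running time $O(2^{(1-\delta/2)N})$. Let

$$q()\ \text{:-}\ C(x_1,\dots,x_w),R(x_1),\dots,R(x_w).$$

Given a formula, split its $N$ variables into $j$ blocks of nearly equal size, where $j$ is a large constant. Create an endogenous fact $R(a)$ for each of the $M=O(2^{N/j})$ assignments $a$ to a block.

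Pad every clause to $w$ literals by repetition. For each clause, add the exogenous facts $C(a_1,\dots,a_w)$ in which every $a_i$ falsifies the $i$th literal. Call a set of assignments *consistent* if its $R$-facts, together with these $C$-facts, do not satisfy $q$. The formula is satisfiable exactly when some consistent set meets every block. In that case there is such a set of size $j$.

Add an endogenous fact $f=R(*)$ and the exogenous fact $C(*,\dots,*)$. For a set $\sigma$ of blocks, let $D_\sigma$ also contain the exogenous facts $C(a,\dots,a)$ for all assignments $a$ to blocks in $\sigma$. Then $\mathrm{Shapley}(D_\sigma,q,f)$ is the sum of $1/\big((M+1)\binom M{|X|}\big)$ over the consistent sets $X$ that avoid the blocks in $\sigma$.

By inclusion–exclusion, $\sum_\sigma(-1)^{|\sigma|}\mathrm{Shapley}(D_\sigma,q,f)$ is the same sum over the consistent sets that meet every block. It is zero if the formula is unsatisfiable, and at least $(M+1)^{-j-1}$ otherwise.

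Hence the error $\epsilon=2^{-j}(M+1)^{-j-1}/3$ suffices. We have $1/\epsilon=O(2^{N+N/j})$ and $|D_\sigma|=O(2^{wN/j})$. The assumed algorithm would decide satisfiability in time $O(2^{(1-\delta+O(1/j))N})$, which is a contradiction for large $j$. ∎

## 5. Related Results

**Exact computation.** Deutch et al. [DFKM22] reduce the Shapley value to probabilistic query evaluation. Together with [ABS15], this gives exact computation in polynomial time at bounded treewidth. Kara et al. [KOS24] and Bienvenu et al. [BFL24] prove polynomial-time equivalences with model counting, including counting by size. Lemmas 4.3 and 4.5 describe which counts correspond to a given number of bits. Adding players and solving a linear system is the technique of [AdK14, LBKS21]. What Lemma 4.5 adds is the isolation of the $j$th count from $O(j\log(n/j))$ bits of precision.

**Approximation.** Earlier limits on the approximation of [LBKS21] concern richer languages, namely queries with negation [RKL20] and regular path queries [KK23]. Ours concern queries that do have an approximation scheme. Owen's integral has also been evaluated by quadrature for product games [MRS+26], where the integrand is easy to compute. In our setting, the integrand is itself hard. Galvin et al. [GMP+24] approximate $I_H$ at points of the zero-free disk for bounded degree. The additional bits for the Shapley value come from the fact that the relevant points approach zero polynomially fast in $n$.

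**Small independent sets.** Curticapean et al. [CDF+19] show that counting the independent sets of size $j$ in a bipartite graph is #W[1]-hard in general, and fixed-parameter tractable at bounded degree. Our trade-off requires the joint dependence on $j$ and the degree, which Lemma 4.6 provides.

**Causal effect.** The causal effect, or Banzhaf index, weighs all subsets equally, so the separation of scales that we exploit is absent. In Example 3.3, the two causal effects of $f$ are $47/2^{n-1}$ and $49/2^{n-1}$. They differ by about four percent for every $n$.

## 6. Conclusions

We studied the time needed to compute a given number of bits of the Shapley value of a fact. For non-hierarchical CQs without self-joins, and under the randomized ETH, we determined the exponent up to a constant factor, for regular precisions and overlaps above a constant. The precision that sampling achieves in polynomial time is the best possible on unrestricted databases. Bounded overlap raises it from $\log n$ to $\log^2n$ bits, and planarity can raise it further.

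Several questions remain. Our reductions use exogenous facts, and we do not know whether the same trade-off holds without them. The constant $\Delta_0$ depends on the constant in the ETH, and the smallest overlap for which the lower bound holds is open. The best exponent of $1/\epsilon$ that covers all CQs lies between one and two under the randomized Strong ETH. Finally, it would be interesting to extend the planar threshold beyond $q_{\mathsf{RST}}$, and the lower bounds to all intractable UCQs.
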